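# A Short Proof of the Convergence Rate of Sparse Linear Prediction for Block-missing Multi-modality Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When whole modalities are unobserved for some subjects, the DISCOM method of Yu et al. (2020) estimates each second moment from the subjects available for it and then solves a Lasso-type problem. Its main theorem says that the estimation error is governed by the smallest pairwise sample size. We give a short proof of this theorem that invokes no outside lemma. The existing route first shows that the estimated covariance matrix has a restricted eigenvalue. We need no such property, and one inequality for the error vector gives both assertions of the theorem. The convergence rate then holds without the original sparsity condition. The same inequality covers the heavy-tailed case and leads to model selection consistency without inverting any estimated matrix. We also show that the printed rate implicitly requires a nonvanishing signal, and we give a form that is valid for every signal.

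**KEYWORDS**
Block-missing; Huber's M-estimate; Lasso; Restricted eigenvalue; Sign consistency.

## 1. Introduction

A study that measures its subjects with several instruments rarely obtains every measurement for every subject. Few subjects may be complete, although any two modalities are observed together for many. Yu et al. (2020) proposed DISCOM to take advantage of this. Their main result, Theorem 2 of that article, concerns the coefficient vector $\beta^0$ of the optimal linear predictor. Suppose that $s$ of its $p$ entries are nonzero and that $n_{jt}$ subjects have both predictors $j$ and $t$. For sub-Gaussian data, under a restricted eigenvalue (RE) condition on the covariance matrix $\Sigma$ and the sparsity condition $s\sqrt{(\log p)/\min_{j,t}n_{jt}}\to0$, the estimate with a suitable penalty $\lambda$ satisfies

$$
\|\hat\beta-\beta^0\|_2=O_p(\sqrt s\,\lambda)=O_p\left(\|\beta^0\|_1\sqrt{\frac{s\log p}{\min_{j,t}n_{jt}}}\right). \tag{1}
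$$

Their Theorem 5 is the heavy-tailed version, and their Theorems 6 and 7 concern model selection.

The existing route to these results, described in Remarks 2, 6 and 7 of Yu et al. (2020), has three stages. First, deviation inequalities are taken from Ravikumar et al. (2011) and Fan et al. (2017). Second, the assumptions on $\Sigma$ are transferred to its estimate $\hat\Sigma$. This means the RE condition for estimation, and a bound on an inverse matrix together with the irrepresentable condition for selection. Third, Lasso theory is applied to $\hat\Sigma$. Datta and Zou (2017) treat the closely related CoCoLasso in the same way. The recent extension of (1) by Long et al. (2026, Proposition 3.2) keeps the sparsity condition that the transfer requires. Risebrow and Berrett (2026) obtain minimax rates under block missingness, but for a different estimator and a well-specified linear model.

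In this article, we remove the second stage. The usual Lasso argument discards an absolute value in the triangle inequality. If it is kept, the same line shows that the error lies both in the usual cone and in an $\ell_1$ ball of radius $4\|\beta^0\|_1$. The assumptions on $\Sigma$ can then be applied as they stand, even when the restricted eigenvalue of $\hat\Sigma$ is zero. The first stage reduces to one direct Chernoff bound, which treats the response as one more predictor.

Several ideas come from earlier work. The closest is Rosenbaum and Tsybakov (2010, Theorems 3 and 4), who impose the RE condition on an unobserved Gram matrix and pay for the matrix error with an $\ell_1$ norm. Their estimator is a constrained $\ell_1$ minimizer, so its norm is controlled by construction. The comparison of objective values and the cone are standard (Bickel et al. 2009). Bounds on the $\ell_1$ norm of the Lasso are familiar from its slow-rate analysis (Bühlmann and van de Geer 2011); see Chernozhukov et al. (2022) for related arguments with estimated moments. Our Chernoff bound uses a standard Gaussian integral (Wainwright 2019, Chapter 2) and an expansion of the exponential similar to that of Cai et al. (2011). The Huber bound follows Catoni (2012) and Fan et al. (2017). The selection argument adapts Lemma 6.2 of van de Geer and Bühlmann (2009), which concerns the noiseless Lasso with an exact Gram matrix. Our contribution is to combine these ideas so that the unmodified DISCOM estimate can be analyzed without the transfer stage.

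Section 2 defines the estimate and states the key inequality. Section 3 gives its statistical consequences, and Section 4 concludes. Complete proofs are in the appendix, where Sections A.1–A.3 prove the main theorem.

## 2. Motivation and Methodology

We recall the estimate in Section 2.1 and explain the key inequality in Section 2.2. For a vector or matrix, $\|\cdot\|_{\max}$ is the largest absolute entry. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Index sets used as subscripts select subvectors and submatrices.

### 2.1. The DISCOM Estimate

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid copies of a mean-zero vector $(X_1,\dots,X_p,y)$. Write $\Sigma=(\sigma_{jt})$ for the covariance matrix of the predictors, normalized so that $\sigma_{jj}=1$, and let $C$ have entries $c_j=E(X_jy)$. The target is $\beta^0=\Sigma^{-1}C$, with support $J$ of size $s\ge1$. No linear model is assumed.

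The missing pattern is treated as fixed. Let $S_{jt}$ be the set of subjects for whom predictors $j$ and $t$ are both observed, and put $n_{jt}=|S_{jt}|$, $S_j=S_{jj}$ and $n_j=n_{jj}$. The initial estimates $\tilde\Sigma$ and $\tilde C$ have entries

$$
\tilde\sigma_{jt}=\frac1{n_{jt}}\sum_{i\in S_{jt}}x_{ij}x_{it},\qquad \tilde c_j=\frac1{n_j}\sum_{i\in S_j}x_{ij}y_i .
$$

Split $\tilde\Sigma=\tilde\Sigma_I+\tilde\Sigma_C$ into its within-modality and between-modality blocks. For weights $\alpha_1,\alpha_2\in[0,1]$, set

$$
\hat\Sigma=\alpha_1\tilde\Sigma_I+\alpha_2\tilde\Sigma_C+(1-\alpha_1)\frac{\operatorname{tr}(\tilde\Sigma)}p\,\mathbf I_p,\qquad \hat C=\tilde C. \tag{2}
$$

The DISCOM estimate $\hat\beta$ minimizes

$$
F(\beta)=\tfrac12\beta^T\hat\Sigma\beta-\hat C^T\beta+\lambda\|\beta\|_1. \tag{3}
$$

As in Section 2.4 of Yu et al. (2020), the weights are required to make $\hat\Sigma$ positive semidefinite, since otherwise $F$ is unbounded below. By a solution we mean any minimizer of $F$. In the degenerate case $\lambda=0$, we mean any minimizer of least $\ell_1$ norm.

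### 2.2. A Direct Bound on the Error

For $\delta\in R^p$, define

$$
a=a(\delta)=\min\{\|\delta_J\|_1,\ \|\beta^0\|_1\}.
$$

The triangle inequality and the identity $|u-v|=u+v-2\min\{u,v\}$ give

$$
\|\beta^0+\delta\|_1\ \ge\ \big|\,\|\beta^0\|_1-\|\delta_J\|_1\big|+\|\delta_{J^c}\|_1\ =\ \|\beta^0\|_1+\|\delta\|_1-2a. \tag{4}
$$

The usual argument drops the absolute value and so has $\|\delta_J\|_1$ in place of $a$. Keeping it leads to the following deterministic result. Throughout, we write

$$
\varepsilon_1=\|\hat C-C\|_{\max},\qquad \varepsilon_2=\|\hat\Sigma-\Sigma\|_{\max}.
$$

**Proposition 1.** *Let $\hat\Sigma$ be any positive semidefinite matrix, $\hat C$ any vector, and $\lambda\ge2\|\hat C-\hat\Sigma\beta^0\|_{\max}$. Then (3) has a solution, and the error $\delta=\hat\beta-\beta^0$ of every solution satisfies $\|\delta\|_1\le4a$. If there is an $m>0$ such that $u^T\Sigma u\ge m\|u\|_2^2$ whenever $\|u_{J^c}\|_1\le3\|u_J\|_1$, then also*

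$$
\|\delta\|_2\le\frac{\sqrt s}{m}\,(3\lambda+16\,\varepsilon_2\,a). \tag{5}
$$

The two bounds in (1) correspond to the two inequalities $a\le\sqrt s\|\delta\|_2$ and $a\le\|\beta^0\|_1$.

Proposition 1 remains useful when a transfer of the RE condition is impossible. For example, let $\Sigma=\mathbf I_p$, $\hat C=C$ and $\hat\Sigma=\mathbf I_p-vv^T/s$, where $v$ is the indicator vector of $J$. Then $\hat\Sigma v=0$, so the restricted eigenvalue of $\hat\Sigma$ is zero. Yet $\varepsilon_2=1/s$, and (5) with $\lambda=2\|\beta^0\|_1/s$ gives $\|\delta\|_2\le22\|\beta^0\|_1/\sqrt s$.

## 3. Theoretical Study

Define

$$
m_1=\sqrt{\frac{\log p}{\min_jn_j}}\ \le\ m_2=\sqrt{\frac{\log p}{\min_{j,t}n_{jt}}}.
$$

In asymptotic statements, $p\to\infty$ and $m_2\to0$, and the weights are assumed to satisfy

$$
1-\alpha_1=O(m_1),\qquad 1-\alpha_2=O(m_2). \tag{6}
$$

These requirements hold in Theorems 2, 5, 6 and 7 of Yu et al. (2020), and conditions (A1)–(A4) below are theirs. Section 3.1 contains the main theorem. Sections 3.2 and 3.3 treat heavy tails and model selection.

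### 3.1. Sub-Gaussian Case

We use two conditions, with constants $L,m>0$.

**(A1)** For each $U\in\{X_1,\dots,X_p,y\}$ and all real $t$, $E\exp(tU)\le\exp(L^2t^2/2)$.

**(A2)** $u^T\Sigma u\ge m\|u\|_2^2$ whenever $\|u_{J^c}\|_1\le7\|u_J\|_1$.

**Theorem 1.** *Assume (A1) and $\min_{j,t}n_{jt}\ge6\log p$. With probability at least $1-4/p$, for all $j$ and $t$,*

$$
|\tilde\sigma_{jt}-\sigma_{jt}|\le10L^2\sqrt{\frac{\log p}{n_{jt}}},\qquad |\tilde c_j-c_j|\le10L^2\sqrt{\frac{\log p}{n_j}}.
$$

Substituting these bounds into Proposition 1 gives the main result.

**Theorem 2.** *Assume (A1), (A2) and (6), and let $\lambda=2\|\hat C-\hat\Sigma\beta^0\|_{\max}$. The following statements hold uniformly over the solutions of (3).*

*(a) With no condition on $s$,*

$$
\lambda=O_p(m_1+\|\beta^0\|_1m_2),\qquad \|\hat\beta-\beta^0\|_2=O_p\big(\sqrt s\,(m_1+\|\beta^0\|_1m_2)\big).
$$

*(b) If $sm_2\to0$, then $\|\hat\beta-\beta^0\|_2\le6\sqrt s\,\lambda/m$ with probability tending to one.*

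*In particular, (1) holds when $sm_2\to0$ and $\|\beta^0\|_1$ is bounded away from zero. The conclusions are unchanged if the data are first centered by their sample means, or the predictors are scaled so that $\tilde\sigma_{jj}=1$, or both.*

**Remark 1.** The printed rate (1) has no term $m_1$. This term is absorbed whenever $m_1=O(\|\beta^0\|_1m_2)$, and hence for any nonvanishing signal. Some such convention must be read into the original theorem, because (1) is otherwise false.

To see this, take complete data with $p=n$ and $\alpha_1=\alpha_2=1$. Let the predictors be independent random signs, and let $y=X_1/n+e$ with independent $e\sim N(0,1)$. Then (A1), (A2), (6) and $sm_2\to0$ all hold. The first entry of $w=\hat C-\hat\Sigma\beta^0$ is $N(0,1/n)$, so $\|w\|_{\max}>1/n$ with probability tending to one. On that event $\|\hat C\|_{\max}\le\|w\|_{\max}+1/n<\lambda$, which forces $\hat\beta=0$. The error then equals $\|\beta^0\|_1$, while (1) would make it $o_p(\|\beta^0\|_1)$.

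**Remark 2.** Yu et al. (2020, Remark 2) note the difficulty of weakening their sparsity condition to $s\log p/\min_{j,t}n_{jt}\to0$. Part (a) shows that the final rate needs neither condition. For bounded $\|\beta^0\|_1$, it gives consistency under the weaker one. The original condition enters only in part (b), where it lets us move the last term of (5) to the left side. That rearrangement is all that remains of the transfer stage.

### 3.2. Heavy-Tailed Case

We now replace (A1) by a moment condition, with constants $Q_1,Q_2>0$.

**(A3)** $\max_jE(X_j^4)\le Q_1^2/48$ and $E(y^4)\le Q_2^2$.

Let $\psi_H(z)=\max\{-H,\min\{z,H\}\}$. A Huber estimate of the mean of $Z_1,\dots,Z_N$ is any root $\breve\mu$ of $\sum_i\psi_H(Z_i-\breve\mu)=0$. For $j\ne t$, let $\breve\sigma_{jt}=\breve\sigma_{tj}$ be this estimate for the iid products $x_{ij}x_{it}$, $i\in S_{jt}$, with $H=(Q_1/12)\sqrt{n_{jt}/\log p}$. Put $\breve\sigma_{jj}=1$. Let $\breve c_j$ be the estimate for $x_{ij}y_i$, $i\in S_j$, with $H=(Q_1+Q_2)\sqrt{n_j/\log p}$.

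**Theorem 3.** *Assume (A3) and $\min_{j,t}n_{jt}\ge24\log p$. With probability at least $1-2/p$, for all $j$ and $t$,*

$$
|\breve\sigma_{jt}-\sigma_{jt}|\le Q_1\sqrt{\frac{\log p}{n_{jt}}},\qquad |\breve c_j-c_j|\le8(Q_1+Q_2)\sqrt{\frac{\log p}{n_j}}.
$$

*If these estimates replace $\tilde\Sigma$ and $\tilde C$ in (2), then parts (a) and (b) of Theorem 2 hold with (A3) in place of (A1).*

This recovers Theorem 5 of Yu et al. (2020), with the convention explained in Remark 1.

### 3.3. Model Selection Consistency

Let $\beta^0_{\min}=\min_{j\in J}|\beta_j^0|$. The last condition is the population irrepresentable condition.

**(A4)** $\|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1-\eta$ for a constant $\eta\in(0,1)$.

**Theorem 4.** *Assume (A4) and (6). Use either the estimates of Theorem 2 under (A1) or those of Theorem 3 under (A3). If*

$$
\frac{(1+\|\beta^0\|_1)\,m_2}{\lambda}\to0\qquad\text{and}\qquad\frac{\lambda\|\Sigma_{JJ}^{-1}\|_\infty}{\beta^0_{\min}}\to0, \tag{7}
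$$

*then, with probability tending to one, (3) has a solution and every solution satisfies $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0)$.*

**Remark 3.** Since $\|\beta^0\|_1\le s\max_j|\beta_j^0|$, this result contains Theorems 6 and 7 of Yu et al. (2020), which assert that some solution has the correct signs. They also assume $\|\Sigma_{JJ}^{-1}\|_\infty sm_2\to0$ in order to control $\hat\Sigma_{JJ}^{-1}$ and $\hat\Sigma_{J^cJ}\hat\Sigma_{JJ}^{-1}$. Neither matrix appears in our proof. That assumption is in fact redundant, as multiplying the two limits in (7) shows.

## 4. Conclusion

The convergence rate of DISCOM follows from one comparison of objective values and one Chernoff bound. The proof uses only that $\hat\Sigma$ is positive semidefinite and that the estimated moments are entrywise close to the true ones. Because the error is confined to an $\ell_1$ ball, the RE and irrepresentable conditions can be used at the population level. This removes a stage from the existing analysis and frees the final rate from the sparsity condition.

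## Appendix: Proofs

### A.1. Proof of Proposition 1

Let $w=\hat C-\hat\Sigma\beta^0$, so that $2|w^T\delta|\le\lambda\|\delta\|_1$. By (4), every $\delta\in R^p$ satisfies

$$
\begin{aligned}
2\{F(\beta^0+\delta)-F(\beta^0)\}&=\delta^T\hat\Sigma\delta-2w^T\delta+2\lambda(\|\beta^0+\delta\|_1-\|\beta^0\|_1)\\
&\ge\delta^T\hat\Sigma\delta+\lambda(\|\delta\|_1-4a).
\end{aligned}
$$

Suppose $\lambda>0$. Since $a\le\|\beta^0\|_1$, the last expression tends to infinity with $\|\delta\|_1$, so a minimizer exists. At a minimizer that expression is at most zero. Using $\delta^T\hat\Sigma\delta\ge0$ and $\|\delta\|_1\ge a$, we obtain

$$
\|\delta\|_1\le4a,\qquad \delta^T\hat\Sigma\delta\le3\lambda a. \tag{8}
$$

If $\lambda=0$, then $w=0$ and the minimizers form the set $\beta^0+\ker\hat\Sigma$. One of least norm has $\|\hat\beta\|_1\le\|\beta^0\|_1$, so (8) again follows from (4).

Since $a\le\|\delta_J\|_1$, (8) gives $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$. Therefore

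$$
m\|\delta\|_2^2\le\delta^T\Sigma\delta\le\delta^T\hat\Sigma\delta+\varepsilon_2\|\delta\|_1^2\le a\,(3\lambda+16\varepsilon_2a)\le\sqrt s\,\|\delta\|_2\,(3\lambda+16\varepsilon_2a),
$$

which proves (5). ∎

### A.2. Proof of Theorem 1

Let $U,V\in\{X_1,\dots,X_p,y\}$, and let $g\sim N(0,1)$ be independent of them. By Fubini's theorem and (A1),

$$
Ee^{U^2/(4L^2)}=Ee^{gU/(\sqrt2L)}\le Ee^{g^2/4}=\sqrt2 .
$$

Put $W=UV/(4L^2)$. Since $|UV|\le(U^2+V^2)/2$, convexity gives $Ee^{|W|}\le\sqrt2$. For $|\tau|\le1$, we bound the terms of order two and higher in the exponential series to get

$$
Ee^{\tau W}\le1+\tau EW+\tau^2(Ee^{|W|}-1)\le\exp(\tau EW+\tau^2/2).
$$

Let $\bar W$ be the average of $N$ independent copies of $W$. Markov's inequality applied to $\exp\{\pm N\tau(\bar W-EW)\}$ yields

$$
P(|\bar W-EW|\ge\tau)\le2e^{-N\tau^2/2},\qquad 0\le\tau\le1.
$$

For $\tau=\sqrt{6(\log p)/N}$, the right side is $2p^{-3}$. Each of the $p^2+p$ entries of $\tilde\Sigma$ and $\tilde C$ has the form $4L^2\bar W$, with $N=n_{jt}$ or $N=n_j$. A union bound and $4\sqrt6<10$ complete the proof. ∎

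### A.3. Proof of Theorem 2

Work on the event of Theorem 1, where $\|\tilde\Sigma\|_{\max}\le1+O(m_2)$. By (2) and (6),

$$
\|\hat\Sigma-\tilde\Sigma\|_{\max}\le\{2(1-\alpha_1)+(1-\alpha_2)\}\|\tilde\Sigma\|_{\max}=O(m_2).
$$

Thus, with probability tending to one,

$$
\varepsilon_1=O(m_1),\qquad\varepsilon_2=O(m_2). \tag{9}
$$

Because $C=\Sigma\beta^0$, we have

$$
\|\hat C-\hat\Sigma\beta^0\|_{\max}\le\varepsilon_1+\varepsilon_2\|\beta^0\|_1. \tag{10}
$$

This gives the bound on $\lambda$. Inserting $a\le\|\beta^0\|_1$ in (5) proves the rest of (a).

Inserting $a\le\sqrt s\|\delta\|_2$ instead gives $(m-16s\varepsilon_2)\|\delta\|_2\le3\sqrt s\lambda$. If $sm_2\to0$, then (9) implies $16s\varepsilon_2\le m/2$ eventually, which proves (b).

*Centered or scaled data.* It suffices to check that (9) survives these operations. By (A1) and Markov's inequality, an average of $N$ copies of any one variable exceeds $L\sqrt{6(\log p)/N}$ in absolute value with probability at most $2p^{-3}$. Apply this to $X_j$ over each $S_{jt}$, and to $y$ over each $S_j$ and over the full sample. Centering changes each sample moment by three products of two such averages. With probability $1-O(1/p)$, it therefore changes every $\tilde\sigma_{jt}$ by $O(m_2^2)$, and every $\tilde\sigma_{jj}$ and $\tilde c_j$ by $O(m_1^2)$.

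Scaling divides predictor $j$ by $\tilde\sigma_{jj}^{1/2}=1+O(m_1)$, uniformly in $j$. Since $|\sigma_{jt}|\le1$ and $|c_j|\le L$, it changes every moment by $O(m_1)$. Hence (9) holds in each case. ∎

### A.4. Proof of Theorem 3

For every real $x$, we have $e^{\psi_1(x)}\le1+x+x^2$. For $|x|\le1$ this follows from the exponential series. For $x>1$ the right side exceeds $3$, and for $x<-1$ it exceeds $1$.

Let $Z_1,\dots,Z_N$ be iid with mean $\mu$ and variance at most $\kappa h^2$. Take $H=h\sqrt{N/\log p}$, and suppose that $u=(2\kappa+6)(\log p)/N\le1/2$. If some root satisfies $\breve\mu\ge\mu+Hu$, then monotonicity gives $\sum_i\psi_1\{(Z_i-\mu)/H-u\}\ge0$. By Markov's inequality for the exponential of this sum, that event has probability at most

$$
\left(1-u+u^2+\frac{\kappa\log p}{N}\right)^N\le\exp(-Nu/2+\kappa\log p)=p^{-3}.
$$

The same argument applies to $-Z_i$. Hence $|\breve\mu-\mu|\le(2\kappa+6)h\sqrt{(\log p)/N}$ with probability at least $1-2p^{-3}$.

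By (A3) and the Cauchy–Schwarz inequality, we may take $(h,\kappa)=(Q_1/12,3)$ for $Z=X_jX_t$, and $(h,\kappa)=(Q_1+Q_2,1)$ for $Z=X_jy$. In both cases $N\ge24\log p$ ensures $u\le1/2$. The diagonal entries have no error, so a union bound over at most $p^2$ estimates proves the first assertion. The proof of (a) and (b) in Section A.3 uses (A1) only through bounds of this form, so it applies unchanged. ∎

### A.5. Proof of Theorem 4

Put $\rho=\varepsilon_1+5\varepsilon_2\|\beta^0\|_1$. By (7) and (9), the event $2\rho<\eta\lambda$ has probability tending to one, and we work on it. By (10), Proposition 1 applies. A solution therefore exists, and every solution has $\|\hat\beta\|_1\le\|\beta^0\|_1+\|\delta\|_1\le5\|\beta^0\|_1$.

The first-order condition for (3) is $\hat\Sigma\hat\beta-\hat C+\lambda z=0$, where $\|z\|_{\max}\le1$ and $z_j\hat\beta_j=|\hat\beta_j|$ for all $j$. In terms of the population matrix, it reads

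$$
\Sigma\delta=r-\lambda z,\qquad r=\hat C-C-(\hat\Sigma-\Sigma)\hat\beta,\qquad\|r\|_{\max}\le\rho. \tag{11}
$$

Let $b=\|\hat\beta_{J^c}\|_1$, and define $u\in R^p$ by

$$
u_{J^c}=\hat\beta_{J^c},\qquad u_J=-\Sigma_{JJ}^{-1}\Sigma_{JJ^c}\hat\beta_{J^c}.
$$

Transposing the matrix in (A4) gives $\|u_J\|_1\le(1-\eta)b$. Hence $\|u\|_1\le2b$ and $u^Tz\ge b-\|u_J\|_1\ge\eta b$. Moreover, $\Sigma u$ vanishes on $J$ and $\delta-u$ vanishes on $J^c$, so $u^T\Sigma\delta=u^T\Sigma u\ge0$. Multiplying (11) by $u^T$ now gives

$$
0\le u^Tr-\lambda u^Tz\le(2\rho-\eta\lambda)\,b,
$$

which forces $b=0$.

The rows of (11) indexed by $J$ then give $\delta_J=\Sigma_{JJ}^{-1}(r-\lambda z)_J$. Thus $\|\delta_J\|_{\max}\le\frac32\lambda\|\Sigma_{JJ}^{-1}\|_\infty$, which by (7) is eventually smaller than $\beta^0_{\min}$. All signs are therefore correct. ∎
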